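# Regret Matching in Simultaneous-Move Tree Search: Convergence and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte Carlo tree search in zero-sum games with simultaneous moves, where every node runs regret matching and the sampled payoff is passed up the tree. Two regret updates are in use, and convergence has been open for both. We show that they behave differently. With the update based on a table of mean payoffs, the search almost surely approaches a subgame-perfect equilibrium, up to an error that vanishes with the exploration rate. With the importance-weighted update, it need not. On one fixed two-stage game, and for every sufficiently small exploration rate, the average strategy and the value estimate stay wrong by an absolute constant with positive probability. This disproves the conjecture of Kovařík and Lisý that regret matching has unbiased payoff observations.

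## 1 Introduction

Monte Carlo tree search places a bandit learner at every node of a game tree and trains all learners on simulated plays (Kocsis and Szepesvári, 2006). The payoffs seen by one learner are produced by the learners below it. These payoffs are non-stationary, and they evolve only when the corresponding action is selected.

When the players move simultaneously, optimal strategies are mixed, and upper-confidence rules can settle on exploitable play (Shafiei et al., 2009). A common alternative is an adversarial no-regret rule, in particular regret matching (Hart and Mas-Colell, 2000; 2001). The resulting method, simultaneous-move Monte Carlo tree search (SM-MCTS), performs well in practice (Lanctot et al., 2013; Bošanský et al., 2016).

Its theory is less complete. Lisý et al. (2013) proved convergence to an approximate equilibrium when each node passes up the *mean* of its past payoffs. For the standard algorithm, which passes up the *sampled* payoff, they reported convergence in experiments. Kovařík and Lisý (2020) constructed an artificial no-regret rule for which the standard algorithm fails. They proved that convergence is restored by an additional property, *unbiased payoff observations* (UPO). On the basis of experiments, they conjectured that regret matching and Exp3 have this property. We settle the question for regret matching.

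Our analysis also relates to work on cycles in learning. Shapley (1964) showed that fictitious play can follow cycles of geometrically growing length in general-sum games. In zero-sum games, regularized learning is recurrent (Mertikopoulos et al., 2018), and best-response dynamics are related to piecewise linear Hamiltonian flows (Ostrovski and van Strien, 2011). We borrow the potential argument of Blackwell (1956), the passage to limiting differential equations (Benaïm, 1999), and the idea of an adiabatic invariant (Arnold, 1989). The versions we need are proved below. We study each nested learner on its own visit counter, as do Kocsis and Szepesvári (2006) for trees and Östman et al. (2023) for leader-follower teams.

**Contributions:** We prove that standard SM-MCTS converges with the tabular form of regret matching used by Lisý et al. (2013), without a UPO assumption. We then prove that the importance-weighted form violates UPO and fails to approach equilibrium. The counterexample has two stages and deterministic payoffs, and neither the game nor the size of the error depends on the exploration rate. It rests on two facts of independent interest. First, exploration can sustain regret-matching cycles in a zero-sum matrix game, on a time scale proportional to the elapsed time. Second, a parent node can follow these cycles forever instead of averaging over them.

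## 2 Problem formulation

A game is a finite tree of depth $D$. At an inner node $h$, players 1 and 2 simultaneously pick actions $i$ and $j$ from sets of size at most $b$, and play moves to the child $h_{ij}$. A leaf pays $u\in[0,1]$ to player 1 and $1-u$ to player 2. We write $v_h$ for the minimax value of the subgame at $h$.

At every inner node, each player keeps a regret vector $R$, initially zero. Let $\sigma(R)=R^+/\|R^+\|_1$, and let $\sigma(R)$ be uniform if $R^+=0$. An iteration of SM-MCTS is a visit to the root. A visit to a leaf returns its payoff, and a visit to an inner node proceeds as follows:

1. Each player independently samples from $(1-\gamma)\sigma(R)+\gamma\cdot\mathrm{uniform}$, where $\gamma$ is the exploration rate. We denote the two distributions by $p,q$ and the actions by $I,J$.
2. The child $h_{IJ}$ is visited and returns a payoff $u$.
3. Both players update their regrets, and $u$ is returned.

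Let $\bar u_{ij}$ be the mean of the payoffs returned so far by $h_{ij}$, with an arbitrary value in $[0,1]$ before its first visit. The *tabular* and *importance-weighted* updates of player 1 are, respectively,

$$R_i\leftarrow R_i+\mathbf 1\{i\ne I\}\,(\bar u_{iJ}-u),\tag{T}$$

$$R_i\leftarrow R_i+\mathbf 1\{i=I\}\,u/p_i-u.\tag{W}$$

Player 2 does the same with $1-u$ and $1-\bar u_{Ij}$. Update (W) is the bandit form of regret matching, and it does not use the opponent's action. Implementations that grow the tree gradually replace finitely many returns by random playouts, which does not affect our arguments.

The *average strategy* of a player uses, at every node, the empirical frequencies of that player's actions. Its *exploitability at $h$* is the amount by which its worst-case payoff in the subgame at $h$ falls short of that player's minimax value.

To describe UPO, fix a child $h_{ij}$ with successive returns $u_1,u_2,\dots$. At a visit to $h$, the *pending return* is the first of these that has not yet been used. The *weighted mean* of $h_{ij}$ is the average of its pending return over the visits with $J=j$. UPO with accuracy $\epsilon$ requires that, almost surely, the limit superior of the distance between this mean and $\bar u_{ij}$ is at most $\epsilon$.

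We give every node an independent stream of random numbers, indexed by its own visit count. The sequence of returns of a node then depends only on the streams in its subtree.

We repeatedly use two consequences of the Azuma–Hoeffding inequality. A martingale $M$ with bounded increments satisfies $M_n=o(n)$ almost surely. Moreover,

$$\Pr\big(|M_n-M_{n_0}|\le n^{2/3}\text{ for all }n\ge n_0\big)\to1\qquad(n_0\to\infty),\tag{1}$$

uniformly over the history up to time $n_0$.

## 3 Analysis of the average strategies

We begin with the tabular update. There, a sampled return enters each regret with a coefficient that depends only on the joint action. The regrets are therefore close to those of the true matrix game, however the returns fluctuate.

**Theorem 3.1 (Convergence with the tabular update).** *Let every node use (T), with exploration rate $\gamma_n\in(0,1]$ on its $n$th visit. Suppose that $\gamma_n\to\gamma\ge0$ and $\sum_n\gamma_n^2=\infty$. Then, almost surely, for both players and at every node, the limit superior of the exploitability of the average strategy is at most*
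$$32\,bD\,\gamma^{2^{1-D}}.$$
*In particular, if $\gamma=0$, the average strategies converge to the set of subgame-perfect equilibria.*

*Proof.* Every joint action has conditional probability at least $\gamma_n^2/b^2$. By the conditional Borel–Cantelli lemma, every node is visited infinitely often.

Fix a node $h$, and let $V=(v_{ij})$ be the matrix of its children's values. Suppose that $\limsup|\bar u_{ij}-v_{ij}|\le e\le1$ for all $i,j$. Define the true regrets after $n$ visits by $\tilde R_i(n)=\sum_{t\le n}(v_{iJ_t}-v_{I_tJ_t})$. If $N_{lj}(n)$ counts the plays of $(l,j)$, then

$$R_i(n)-\tilde R_i(n)=\sum_{t\le n:\,I_t\ne i}\big(\bar u_{iJ_t}(t)-v_{iJ_t}\big)-\sum_{l\ne i}\sum_jN_{lj}(n)\big(\bar u_{lj}(n)-v_{lj}\big).$$

Hence $\|R(n)-\tilde R(n)\|_\infty\le(2e+o(1))n$.

The next increment $\Delta$ of $\tilde R$ has conditional mean $\bar\Delta=Vq-(p^\top Vq)\mathbf 1\in[-1,1]^b$. The definition of $p$ gives $\langle R^+,\bar\Delta\rangle\le\gamma_{n+1}\|R^+\|_1$, and therefore

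$$\langle\tilde R^+,\bar\Delta\rangle\le\gamma_{n+1}\sqrt b\,\|\tilde R^+\|_2+2b\,\|R-\tilde R\|_\infty.$$

We sum the inequality $\|(\tilde R+\Delta)^+\|_2^2\le\|\tilde R^+\|_2^2+2\langle\tilde R^+,\Delta\rangle+b$ over the visits. The martingale $\sum\langle\tilde R^+,\Delta-\bar\Delta\rangle$ has increments $O(n)$, so it is almost surely $o(n^2)$. Thus $\phi=\limsup\|\tilde R^+(n)\|_2/n$ satisfies $\phi^2\le\gamma\sqrt b\,\phi+4be$, which gives

$$\phi\le e':=\sqrt b\,(\gamma+2\sqrt e).$$

The same bound holds for player 2. Let $\bar p,\bar q$ be the action frequencies and $\bar v=n^{-1}\sum_{t\le n} v_{I_tJ_t}$. Up to $o(1)$,

$$\bar v-e'\le\min_j(\bar p^\top V)_j\le v_h\le\max_i(V\bar q)_i\le\bar v+e'.$$

Asymptotically, $\bar p$ and $\bar q$ are therefore $2e'$-optimal in $V$, and the mean return of $h$ is within $e+e'\le\sqrt b(\gamma+3\sqrt e)$ of $v_h$.

Starting from $e=0$ at the leaves, induction bounds $e+e'$ by $16b\gamma^{2^{1-d}}$ at height $d$. Finally, by backward induction, the exploitability at a node is at most the sum of the errors $2e'$ over the levels of its subgame. ∎

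Under (W), a return is divided by the probability of the action that produced it, and this probability can be correlated with the state of the child. For the rest of the section, all nodes use (W) with a fixed rate $\gamma\in(0,1)$. We write

$$\theta=1-\gamma,\qquad P=1-\gamma/2,\qquad Q=\gamma/2.$$

Constants in $O(\cdot)$ may depend on $\gamma$, whereas *absolute* constants do not. We first show that a player with two actions switches between them within a narrow band of regrets.

**Theorem 3.2 (Regret matching with two actions).** *After $t$ updates with arbitrary actions and payoffs in $[0,1]$,*
$$0\le\max\{PR_1+QR_2,\;QR_1+PR_2\}\le2\sqrt t/\gamma.\tag{2}$$
*Consequently, $p_1=P$ if $R_2<0$, and $p_1=Q$ if $R_2>2\sqrt t/(\gamma P)$. Moreover, $|R_1|=O(|R_2|+\sqrt t)$.*

*Proof.* Use the coordinates $s=R_1+R_2$ and $d=R_1-R_2$, with the Euclidean norm $\|(s,d)\|^2=s^2+\theta d^2$. Let

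$$\rho=\max_{|a|\le1}\frac{s+\theta ad}{\sqrt{1+\theta a^2}}.$$

If $\rho>0$, the maximum is attained at $a=\sigma_1-\sigma_2$. For $|d|\le s$ this follows from the Cauchy–Schwarz inequality, with $a=d/s$. Otherwise, $\rho>0$ forces $|d|>|s|$. The derivative in $a$ has the sign of $d-as$, so the maximizer is $a=\operatorname{sign}d=\sigma_1-\sigma_2$.

The projection $\Pi$ of $(s,d)$ onto the cone $\{|d|\le s\}$ thus has length $\rho$ and direction $(1,a)$, and $\rho$ is the distance from $(s,d)$ to the polar cone.

Let $\xi=u\mathbf 1\{I=1\}/p_1-u\mathbf 1\{I=2\}/p_2$, so that $|\xi|\le2/\gamma$. Update (W) adds $(p_2\xi,-p_1\xi)$ to $R$. It therefore adds $\Delta=(-\theta a\xi,\xi)$ to $(s,d)$, and $\Delta$ is orthogonal to $(1,a)$. It follows that $\rho$ does not decrease. Since $(s,d)-\Pi$ lies in the polar cone, the new value of $\rho^2$ is at most $\|\Pi+\Delta\|^2\le\rho^2+2\xi^2$.

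At $R=0$ the same bound holds with $a=0$, and the first nonzero $\xi$ makes $\rho$ positive. Hence $0\le s+\theta|d|\le\sqrt2\rho\le4\sqrt t/\gamma$, which is (2). The remaining claims follow from (2) and the definition of $\sigma$. ∎

Next, we construct a node whose returns keep oscillating. Let $k=99$ and $\kappa=10^{-3}$. In the matrix game $\mathcal G_1$, each player has $k$ *heads*, with sign $\omega_i=1$, and $k$ *tails*, with sign $\omega_i=-1$. All heads but one carry a fee $f_i=2/5$, and the other actions have $f_i=0$. The payoff is

$$u(i,j)=\tfrac12+\kappa\,\omega_i\omega_j-f_i+f_j\in[0,1].$$

Mixing the free head and a tail equally guarantees $1/2$ to either player, so the value is $1/2$.

The construction uses exploration as follows. Exploring the costly actions adds the same amount to the regret of every free action. Since there are many free tails and only one free head, this shift changes the strategy, and it does so in a way that feeds the usual matching-pennies cycle.

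Let $u_n$ be the $n$th return of $\mathcal G_1$, and let $w_n$ be its conditional mean given the previous visits. We call $w:(0,\infty)\to\mathbb R$ a *profile* of a run if, along some sequence $n\to\infty$, we have $w_{\lceil n\tau\rceil}\to w(\tau)$ locally uniformly in $\tau$.

**Theorem 3.3 (Persistent cycles in a matrix game).** *There are absolute constants $\gamma_0,c_1>0$ such that, for every $\gamma\le\gamma_0$, the following holds with positive probability. We have $\sum_{j\le n}(u_j-w_j)=o(n)$, every sequence $n\to\infty$ has a subsequence that defines a profile, and every profile satisfies:*

*(a) $|w-\frac12|\le\kappa$. For every $L>1$, the function $w$ is Lipschitz on $[1,L]$, and the supremum and total variation of $w'$ there are bounded in terms of $\gamma$ and $L$ only.*

*(b) $\big|\int_0^1(w-\frac12)\big|\le2\gamma$ and $\int_0^1(w-\frac12)^2\ge c_1$.*

*Proof.* We take $\gamma_0\le10^{-7}$.

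*Step 1: the mean dynamics.* For a given player, let $\alpha$ be the regret of the free head and $\beta$ the mean regret of the tails. Put $\lambda=(k-1)/(k+1)=0.98$ and $\mu=(1+1/k)/4$, and define

$$N=\alpha^++k\beta^+,\qquad m=\frac{\alpha^+-k\beta^+}{N},\qquad r=\sqrt{\mu\big((\alpha^+)^2+k(\beta^+)^2\big)},$$

$$S=\frac{\alpha+\beta}2,\qquad X=\frac{\alpha-\beta}2,\qquad F(m)=(1+2\lambda m+m^2)^{-1/2}.$$

On $[-1,1]$ we have $\frac12\le F\le5.1$. For $N>0$, substituting $\alpha^+=N(1+m)/2$ and $k\beta^+=N(1-m)/2$ gives

$$r=\frac{\mu N}{F(m)},\qquad\nabla r=F(m)\Big(\frac{1+m}2,\frac{1-m}2\Big).$$

In particular, $r\le N\le21r$. The Cauchy–Schwarz inequality gives $S\le r$.

Subscripts $l=1,2$ now denote the players. Suppose for the moment that, for each player, all tails have equal regret and all costly heads have negative regret. Then the mean sign played by player $l$ is $\theta m_l$. The mean fee is

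$$\varepsilon=\frac25\cdot\frac{k-1}{2k}\,\gamma\in[0.197\gamma,\,0.198\gamma].$$

With $g_1=\kappa\theta m_2$ and $g_2=-\kappa\theta m_1$, the conditional mean increments of the regrets are given by the vector field

$$\dot\alpha_l=g_l(1-\theta m_l)+\varepsilon,\qquad\dot\beta_l=-g_l(1+\theta m_l)+\varepsilon,\tag{3}$$

and the conditional mean payoff is $\frac12+\kappa\theta^2m_1m_2$. Along (3),

$$\dot X_l=g_l,\qquad\dot S_l=\varepsilon-\theta g_lm_l,\qquad\dot r_l=F(m_l)(\varepsilon+\gamma g_lm_l)\in[0.09\gamma,\,1.1\gamma].\tag{4}$$

*Step 2: a function that certifies instability.* Let $\ell=0.0007$ and $\nu=\varepsilon\lambda/(\kappa\theta)<10^{-4}$, and define

$$\Lambda=r_1+r_2-(1+\ell)(S_1+S_2)+\nu(X_1-X_2).$$

We claim that, when $r_1,r_2>0$,

$$\Lambda>0\ \Longrightarrow\ \max_l|m_l|\ge\tfrac1{10}\ \Longrightarrow\ \dot\Lambda\ge0.0004\,\varepsilon.\tag{5}$$

For the first implication, suppose that $|m|\le1/10$. Then $\alpha,\beta>0$, so $|X|\le S\le r$ and $S=rF(m)(1+\lambda m)$. Consequently,

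$$1-(S/r)^2=F(m)^2(1-\lambda^2)m^2\le\frac{0.0396\cdot0.01}{0.81}<0.0005,$$

and $S\ge0.9995\,r$. If this holds for both players, then $\Lambda\le(r_1+r_2)(1-1.0007\cdot0.9995+\nu)<0$.

For the second implication, (4) and $g_1m_1+g_2m_2=0$ give

$$\dot\Lambda=\varepsilon\sum_l\big(F(m_l)-1+\lambda m_l\big)-2\ell\varepsilon+\gamma\kappa\theta\,m_1m_2\big(F(m_1)-F(m_2)\big).\tag{6}$$

Let $\zeta=(1-\lambda m)/F(m)\ge0$. Expanding, we find

$$1-\zeta^2=m^2\big(3\lambda^2-1+2\lambda(1-\lambda^2)m-\lambda^2m^2\big)\ge0.8\,m^2.$$

Hence $\zeta\le1$, and

$$F(m)-1+\lambda m=F(m)(1-\zeta)\ge\tfrac12F(m)(1-\zeta^2)\ge m^2/5.$$

The last term of (6) is at most $0.0025\gamma(m_1^2+m_2^2)\le0.02\varepsilon(m_1^2+m_2^2)$ in absolute value. Thus $\dot\Lambda\ge\varepsilon\big(0.18(m_1^2+m_2^2)-0.0014\big)$, which proves (5).

*Step 3: the random process.* Fix a large $n_0$. With positive probability, both players select the free head on the first $n_0$ visits. Every other regret then equals $-(\frac12\pm\kappa)n_0$. From the second visit on, $\alpha_l$ grows by between $0.49\gamma$ and $0.51\gamma$ per visit. Therefore, at time $n_0$,

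$$0.2\gamma n_0\le r_l\le0.3\gamma n_0,\qquad\Lambda\ge n_0/3.$$

The regret coordinates, $r_1$, $r_2$ and $\sum_{j\le n}u_j$ all have bounded increments. By (1), with conditional probability at least $1/2$, their martingale parts accumulated since $n_0$ are at most $n^{2/3}$ in absolute value for all $n\ge n_0$. On this event we show by induction that, for all $n\ge n_0$,

$$\gamma n/20\le r_l(n)\le2\gamma n,\qquad\Lambda(n)>0.\tag{7}$$

Assume (7) up to time $n$. The difference between the regrets of two tails is a martingale, so it is $O(n^{2/3})$. The regret of a costly head minus $\alpha$ has mean increment $-2/5$, and it is at most $-2n_0/5$ at time $n_0$. Since $\alpha\le2r\le4\gamma n$, all costly heads have negative regret.

As $N\ge\gamma n/20$, the mean sign under $\sigma(R)$ is $m+O(n^{-1/3})$. The mean increments of $\alpha_l$ and $\beta_l$ therefore agree with (3) up to $O(n^{-1/3})$. The same holds for $r_l$ and (4), because an increment $\Delta$ of $(\alpha,\beta)$ changes $r$ by $\langle\nabla r,\Delta\rangle+O(\|\Delta\|^2/r)$. Summing the increments and using (4) and (5), we get

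$$0.09\gamma n-O(n^{2/3})\le r_l(n+1)\le1.1\gamma n+O(n^{2/3}),\qquad\Lambda(n+1)\ge0.0004\,\varepsilon n-O(n^{2/3}).$$

The constants do not depend on $n_0$. For large $n_0$, this closes the induction.

*Step 4: the profiles.* By the Arzelà–Ascoli theorem, every sequence $n\to\infty$ has a subsequence along which $(\alpha_l,\beta_l)(\lfloor n\tau\rfloor)/n$ converges locally uniformly on $[0,\infty)$. By Step 3, the limit starts at zero, solves (3) for $\tau>0$, and satisfies

$$\gamma\tau/20\le r_l\le2\gamma\tau,\qquad\max_l|m_l|\ge\tfrac1{10}.$$

The subsequence defines the profile $w=\frac12+\kappa\theta^2m_1m_2$, and every profile arises in this way.

On $[1,L]$, the functions $m_l$ are Lipschitz, so $\alpha_l$ and $\beta_l$ have Lipschitz derivatives. If $f'$ is $K$-Lipschitz, then $f^++K\tau^2/2$ is a maximum of two convex functions. Hence $(f^+)'$ has bounded variation. Having a derivative of bounded variation is preserved under sums, products and division by a function bounded away from zero. All the bounds involved depend only on $\gamma$ and $L$, which proves (a).

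By (4), $S_1(1)=\varepsilon-\int_0^1(w-\frac12)$ and $S_2(1)=\varepsilon+\int_0^1(w-\frac12)$. Both are at most $2\gamma$, which proves the first part of (b).

On $[\frac12,1]$ we have $\gamma/40\le N_l\le42\gamma$, so $m_l$ is $(C/\gamma)$-Lipschitz for an absolute constant $C\ge1$. Consider a subinterval $\mathcal I$ of length $\gamma/(20C)$. One player, say player 1, has $|m_1|\ge1/20$ with constant sign throughout $\mathcal I$. For the other player,

$$\frac{d}{d\tau}(\alpha_2-k\beta_2)=g_2\big(k+1+(k-1)\theta m_2\big)-(k-1)\varepsilon.$$

The factor multiplying $g_2$ is at least 2. This derivative therefore has constant sign on $\mathcal I$ and absolute value at least $\kappa/20$.

If $|m_2|\le\delta<1$, then $|\alpha_2-k\beta_2|=N_2|m_2|\le42\gamma\delta$. The times in $\mathcal I$ at which this happens have measure at most $1680\gamma\delta/\kappa$. For a small absolute $\delta$, this is at most half the length of $\mathcal I$. On the rest of $\mathcal I$, we have $|w-\frac12|\ge\kappa\theta^2\delta/20$. Packing $[\frac12,1]$ with such intervals proves the second part of (b). ∎

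We now place $\mathcal G_1$ below a root with two actions per player:

$$\mathcal G_2=\begin{pmatrix}\mathcal G_1&0\\0&1\end{pmatrix}.$$

The value of $\mathcal G_2$ is $1/3$. In equilibrium, both players select action 1 with probability $2/3$.

The regrets at the root rotate around the origin, while the mean payoff of the child changes slowly. The changes in the child could in principle amplify this rotation. The next theorem shows that, for small rotations, the amplification does not accumulate. For a profile $w$, put

$$A=1+w-1/P,\qquad B=1/Q-1-w.$$

Both are positive for $\gamma\le\gamma_0$. We consider Lipschitz paths $z=(x,y)$ that satisfy, almost everywhere,

$$x'=\begin{cases}A&\text{on }\{y>0\},\\-B&\text{on }\{y<0\},\end{cases}\qquad y'=\begin{cases}-A&\text{on }\{x>0\},\\B&\text{on }\{x<0\}.\end{cases}\tag{8}$$

**Theorem 3.4 (Small rotations stay small).** *There is a constant $C_0$, depending only on $\gamma$, with the following property. For every $L>1$ there is $\delta>0$ such that, whenever $w$ satisfies Theorem 3.3(a) and $z$ solves (8) on $[1,L]$ with $|z(1)|\le\delta$,*
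$$\sup_{[1,L]}|z|\le C_0|z(1)|.$$

*Proof.* Let $G=A(x^++y^+)+B(x^-+y^-)$, which is comparable to $|z|$. The set of times at which $x=0\ne y$ is null. Indeed, $x'=0$ almost everywhere on $\{x=0\}$, while (8) gives $x'\ne0$ there. The same holds for the times at which $y=0\ne x$. Off the axes, the contributions of $x'$ and $y'$ to $G'$ cancel. Thus, almost everywhere,

$$G'=w'(x+y).$$

By Grönwall's inequality, $\sup_{[1,L]}|z|\le C_L|z(1)|$, where $C_L$ denotes constants that depend on $\gamma$ and $L$. This settles the case $z(1)=0$. It also shows that otherwise $z$ never vanishes, and then

$$\Big(\log\frac G{AB}\Big)'=w'\,\Theta,\qquad\Theta(z,w)=\frac{x+y}G-\frac1A+\frac1B.\tag{9}$$

Freeze $w$, and write $a=1/A$ and $a_*=1/B$. The orbit of (8) with $G=1$ is the quadrilateral through $(0,a)$, $(a,0)$, $(0,-a_*)$ and $(-a_*,0)$, in this order. Its four edges take times $a^2$, $aa_*$, $a_*^2$ and $aa_*$. The means of $x+y$ on them are $a$, $(a-a_*)/2$, $-a_*$ and $(a-a_*)/2$. The period is therefore $(a+a_*)^2$, and

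$$\oint(x+y)\,d\tau=a^3+aa_*(a-a_*)-a_*^3=(a-a_*)(a+a_*)^2.$$

Hence $\Theta$ integrates to zero over every frozen orbit.

Let $\chi(z,w)$ be the integral of $\Theta$ along the frozen orbit from the positive $y$-axis to $z$. Since the integral over a full orbit vanishes, $\chi$ is continuous. It is homogeneous of degree one in $z$. On each closed quadrant it is a rational function of $x,y,A,B$ whose denominator involves only $A$, $B$ and $G$. Thus $\chi$ is locally Lipschitz, and $|\chi|+|\partial_w\chi|=O(|z|)$.

Along the actual path, $\frac d{d\tau}\chi=\Theta+w'\partial_w\chi$ almost everywhere. Writing $\mathrm{TV}$ for total variation and integrating by parts, we get, for $\tau\le L$,

$$\Big|\int_1^\tau w'\Theta\Big|\le\big(2\sup|w'|+\mathrm{TV}(w')\big)\sup|\chi|+L\sup|w'|^2\sup|\partial_w\chi|\le C_L|z(1)|.$$

Choose $\delta$ so that the right-hand side is at most 1. By (9), $G/(AB)$ then changes by a factor of at most $e$ on $[1,L]$. This quantity is comparable to $|z|$, with constants that depend only on $\gamma$. ∎

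The constant $C_0$ does not depend on $L$. Over a long enough window, the regrets therefore shrink relative to the elapsed time, which yields the following result for the random process.

**Theorem 3.5 (The root follows its child).** *Let $\gamma\le\gamma_0$. With positive probability, the child in $\mathcal G_2$ satisfies the conclusions of Theorem 3.3, and all four regrets at the root are $o(t)$ in absolute value after $t$ iterations.*

*Proof.* Condition on a stream of the child for which the conclusions of Theorem 3.3 hold. Its returns $u_1,u_2,\dots$ are then fixed. It suffices to show that the claim about the root has positive conditional probability.

Let $p_t,q_t$ be the probabilities of action 1 at the root in iteration $t$. Let $n(t)$ count the visits to the child, and let $p_{(j)},q_{(j)}$ be the probabilities in the iteration of its $j$th visit. Let $x$ and $y$ be the negatives of the regrets of action 2 for players 1 and 2. If the pending return is $u$, their conditional mean increments are

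$$p_tq_t(1+u)-p_t\qquad\text{and}\qquad q_t-p_tq_t(1+u).\tag{10}$$

Consequently, the following are martingales with bounded increments:

$$x_t-\sum_{j\le n(t)}\Big(1+u_j-\frac1{q_{(j)}}\Big),\qquad y_t-\sum_{j\le n(t)}\Big(\frac1{p_{(j)}}-1-u_j\Big),\qquad n(t)-\sum_{s\le t}p_sq_s.\tag{11}$$

Write $z_n$ for $(x,y)$ just after the $n$th visit to the child.

We first make $z$ small at a late time. The joint action $(1,1)$ adds $(u,1-u)$ to $(x,y)$. The joint action $(2,2)$ decreases only $x$, and $(1,2)$ decreases only $y$, in both cases by an amount in $[Q/P,P/Q]$. For a large $n_1$, consider the following history, which has positive probability:

1. Play $(1,1)$ exactly $n_1-1$ times.
2. Play $(2,2)$ while $x>0$, and then $(1,2)$ while $y>0$.
3. Play $(1,1)$ once more.

This takes $t_1=O(n_1)$ iterations and leaves $|z_{n_1}|=O(1)$. Call a run *good* if it starts in this way and, for all $t\ge t_1$, the martingales (11) stay within $t^{2/3}$ of their values at $t_1$. By (1), good runs have positive probability when $n_1$ is large. On a good run, $p_tq_t\ge Q^2$ implies $t=O(n(t))$ for $t\ge t_1$, uniformly in large $n_1$.

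Fix an integer $L\ge\max(2,2C_0)$, and take $\delta$ from Theorem 3.4. Consider any sequence of good runs and of integers $n\to\infty$, each at least the value of $n_1$ for its run. By (11), a subsequence of the paths $z_{\lfloor n\tau\rfloor}/n$ converges uniformly on $[1,L]$ to a Lipschitz path. We may assume that this subsequence also defines a profile $w$.

By Theorem 3.2, $p_{(j)}$ eventually equals $P$ on compact sets of times where the limit of $x$ is positive, and $Q$ on those where it is negative. The same holds for $q_{(j)}$ and $y$. Hence the limit solves (8).

Theorem 3.4 and this compactness yield a function $\eta(n)\to0$ such that, on every good run and for every $n\ge n_1$,

$$|z_n|\le\delta n\quad\Longrightarrow\quad\max_{n\le j\le Ln}|z_j|\le C_0|z_n|+\eta(n)\,n.\tag{12}$$

Put $d_i=|z_{L^in_1}|/(L^in_1)$. Choose $n_1$ so large that $d_0\le\delta$ and $\eta(n)\le\delta/2$ for all $n\ge n_1$. By induction, (12) gives $d_i\le\delta$ and $d_{i+1}\le d_i/2+\eta(L^in_1)$. Hence $d_i\to0$, and (12) then gives $z_n=o(n)$.

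Between visits to the child, (11) shows that $x$ and $y$ change by $O(t^{2/3})$. Thus $x_t,y_t=o(t)$. The last claim of Theorem 3.2 gives the same bound for the regrets of action 1. ∎

A root with such small regrets plays, on average over short windows, the equilibrium of the *current* matrix. That equilibrium is a nonlinear function of the child's mean payoff, so the oscillation does not average out.

**Theorem 3.6 (Failure with the importance-weighted update).** *There are absolute constants $c,\gamma_1>0$ such that the following holds for SM-MCTS with update (W) on $\mathcal G_2$, for every $\gamma\in(0,\gamma_1]$. With positive probability, for all sufficiently large $t$:*

1. *the average strategy of player 1 has exploitability at least $c$ at the root;*
2. *the mean return of the root exceeds the value of the game by at least $c$;*
3. *the weighted mean of the child $\mathcal G_1$ exceeds its ordinary mean by at least $c$.*

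*In particular, UPO fails for every accuracy smaller than $c$.*

*Proof.* We work on the event of Theorem 3.5, intersected with the almost sure event that the martingales below are $o(t)$. Write $n=n(t)$ and $U=\sum_{j\le n}u_j$. Let $T_1$ and $T_2$ count the iterations in which players 1 and 2, respectively, select action 1. Since $x_t,y_t=o(t)$, (10) gives

$$T_1=n+U+o(t),\qquad T_2=n+U+o(t).\tag{13}$$

Let $\hat u_s$ be the pending return in iteration $s$. Given the child's stream, the difference between the two regrets of player 1 has mean increment $q_s(1+\hat u_s)-1$. This difference is $o(t)$, so

$$t=\sum_{s\le t}q_s(1+\hat u_s)+o(t)=\sum_{j\le n}\frac{1+u_j}{p_{(j)}}+o(t)=\sum_{j\le n}\frac{1+w_j}{p_{(j)}}+o(t).\tag{14}$$

For the last equality, note that $p_{(j)}$ is determined by the root's stream and $u_1,\dots,u_{j-1}$. Given the root's stream, $\sum_j(u_j-w_j)/p_{(j)}$ is therefore a martingale with bounded increments.

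Take any sequence $t\to\infty$, and pass to a subsequence along which $n(t)$ defines a profile $w$. By (11) and $y_t=o(t)$, we have $\sum_{j\le n'}(1/p_{(j)}-1-w_j)=o(n')$ as $n'\to\infty$. The bounded functions $\tau\mapsto1/p_{(\lceil n\tau\rceil)}$ thus converge weakly to $1+w$ in $L^2[0,1]$. The functions $w_{\lceil n\tau\rceil}$ converge strongly to $w$. From (13) and (14), for $l=1,2$,

$$\frac{T_l}t\longrightarrow\frac{\int_0^1(1+w)}{\int_0^1(1+w)^2}\le\frac{3/2+2\gamma}{9/4-6\gamma+c_1},$$

where we used Theorem 3.3(b). For suitable absolute constants $c>0$ and $\gamma_1\le\min(\gamma_0,c)$, the right-hand side is at most $2/3-3c$. As the sequence was arbitrary, $T_l/t\le2/3-2c$ for all large $t$.

For the first claim, let player 2 select action 1 and then play optimally in $\mathcal G_1$. The average strategy of player 1 earns at most $T_1/(2t)\le1/3-c$.

For the second claim, the joint action $(2,2)$ is played $t-T_1-T_2+n$ times. By (13), the total return is $U+t-T_1-T_2+n=t-T_1+o(t)$. The mean return is therefore at least $1/3+2c-o(1)$.

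For the third claim, the first equality in (14) gives $\sum_{s\le t}\mathbf 1\{J_s=1\}\hat u_s=t-T_2+o(t)$. The weighted mean is thus $t/T_2-1+o(1)\ge1/2+4c-o(1)$. By Theorem 3.3(b), the ordinary mean is at most $1/2+2\gamma+o(1)$. ∎

The usual post-processing steps do not repair the error. Averaging the sampling distributions instead of the actions changes the strategy by $o(1)$, and removing the exploration changes it by an absolute multiple of $\gamma$.

Subgame perfection can also be made to fail with probability arbitrarily close to one. Let $\pi>0$ be the probability in Theorem 3.6, and place $M$ copies of $\mathcal G_2$ below a common root. Every copy is visited infinitely often, and the copies use independent streams. With probability at least $1-(1-\pi)^M$, the average strategy stays $c$-exploitable in at least one of them.

## 4 Conclusion

We have determined whether standard SM-MCTS with regret matching approaches equilibrium. With the tabular update it does, and the convergence is exact under slowly vanishing exploration. With the importance-weighted update, the error can stay above an absolute constant however small the fixed exploration rate is. The UPO conjecture is therefore false for regret matching.

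The counterexample is asymptotic. Its constants are very small, and we give no lower bound on its probability that is uniform in $\gamma$, so it is compatible with the convergence seen in experiments. It remains open how the importance-weighted update behaves under vanishing exploration, and whether the error in Theorem 3.1 can be made linear in $\gamma$.
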